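# A Sharp Threshold for Polarized Marginals in Boltzmann Machines of Large Girth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gibbs Free Energy, Bethe Approximation, Hypercontractivity, Computational Thresholds, Boltzmann Machines

## Abstract

The Bethe approximation is expected to be good when loops are long and marginals are close to 0 or 1. We determine how close they must be. Consider Boltzmann machines with $n$ nodes, degrees at most $\Delta\ge3$, weights of either sign bounded by $w$, and marginals outside $(q_0,1-q_0)$. We find an explicit threshold $w_c(q_0)$, which grows without bound as $q_0\to0$.

Suppose that $w<w_c(q_0)$ and the girth exceeds a constant depending on $\Delta,w,q_0$. Then the Bethe approximation to the Gibbs free energy has an error per node exponentially small in the girth, and the exact Gibbs free energy can be computed within $\varepsilon$ in $\mathrm{poly}(n/\varepsilon)$ arithmetic operations. Moreover, every belief propagation fixed point with such beliefs gives exponentially accurate marginals and linear response covariances, even when other fixed points exist.

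If $w>w_c(q_0)$, then unless NP = RP no polynomial time algorithm approximates the Gibbs free energy per node within a certain constant, even at logarithmic girth.

## 1 Introduction

In 1935, Bethe proposed to treat a lattice of interacting binary variables as if it had no loops. His approximation became central to inference when Yedidia, Freeman and Weiss identified its stationary points with the fixed points of belief propagation [27]. Welling and Teh [26] eliminated its pairwise variables for Boltzmann machines, obtaining an approximate Gibbs free energy that depends on the node marginals alone. They showed that its error starts at the order of the shortest loop, provided that Plefka's small weight expansion converges. They also observed that strong evidence improves the approximation. Since strong evidence polarizes the marginals, one may ask how much weight a given polarization permits.

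Most rigorous results are phrased in terms of external fields. Weitz's method [24] gives correlation decay for all fields when $(\Delta-1)\tanh(w/4)<1$ [28]. For uniform repulsive machines, tree uniqueness separates tractable from hard inference [19],[20]. Patel, Regts and Stam [16] obtained the optimal zero-free disk in the limit of large girth at zero field, and Barvinok [1] studied how zero-free regions depend on the field. Beyond uniqueness, Dembo and Montanari [6] proved the Bethe approximation asymptotically exact on tree-like graphs, for attractive weights and fields of one sign.

Less is known when marginals are prescribed. Recovering fields from marginals is hard in general [2],[12], and some marginals never arise as Bethe minima [10]. The closest result is due to Carlson, Davies, Kolla and Perkins [4]. They showed that the spontaneous magnetization of the regular tree is a computational threshold for uniform attractive machines with one constraint, on the total magnetization.

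In this paper we show that, at large girth, the same quantity governs machines with weights of arbitrary signs and a separate constraint at every node. For $0<q\le\frac12$ define

$$w_c(q)=2\log\frac{\sinh a}{\sinh\big((1-2/\Delta)a\big)},\qquad a=\tfrac12\log\frac{1-q}{q}.\tag{1}$$

At $q=\frac12$ we take the limit, which is the uniqueness threshold. Suppose all marginals lie outside $(q_0,1-q_0)$ and all weights are bounded in modulus by $w$. For $w<w_c(q_0)$ and large enough girth, the Bethe approximation is exponentially accurate (Theorem 2). In particular, one can certify a fixed point of belief propagation by reading off its beliefs. For $w>w_c(q_0)$ the approximation can fail (Theorem 1), and no polynomial time method can repair it unless NP = RP (Theorem 3).

The reason for the exact match is that the edge correlation at $w_c$ is given by the optimal hypercontractive constant of a biased coin [14]. This yields a bound on the whole loop series, which we then convert into a bound on the loops through each single node.

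## 2 Model and Notation

A Boltzmann machine on a simple graph with node set $V$, $|V|=n$, assigns to $h\in\{0,1\}^V$ the probability $e^{-E(h)}/Z$, where

$$E(h)=-\sum_{(ij)}W_{ij}h_ih_j-\sum_i\theta_ih_i .$$

We call the $\theta_i$ biases. The girth $g$ is the length of the shortest loop. Writing $S$ for entropy, the Gibbs free energy is the convex function

$$G(q)=\min\{\langle E\rangle_Q-S(Q)\ :\ \langle h_i\rangle_Q=q_i\text{ for all }i\}.$$

Given $q\in(0,1)^V$, let $P=\prod_iP_i$ be the product distribution with these means. Put $x_i=h_i-q_i$ and $v_i=q_i(1-q_i)$. On each edge there is a unique positive table $b_{ij}$ with marginals $P_i,P_j$ and log odds ratio $W_{ij}$ [26, Theorem 1]. We write

$$b_{ij}=P_iP_j\,(1+t_{ij}x_ix_j),\qquad \rho_{ij}=t_{ij}\sqrt{v_iv_j},$$

so $\rho_{ij}$ is its correlation coefficient. With $I$ for mutual information, the Bethe-Gibbs free energy is

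$$G^B(q)=-\sum_i\theta_iq_i-\sum_iS(P_i)+\sum_{(ij)}\Big(I(b_{ij})-W_{ij}\,b_{ij}(1,1)\Big).\tag{2}$$

Each $b_{ij}$ minimizes its term among tables with the given marginals. The gradient is [26, eqn. 59]

$$\partial_iG^B=-\theta_i+\log\frac{q_i}{1-q_i}+\sum_{j\in N(i)}\Big(\log\frac{b_{ij}(1,0)}{b_{ij}(0,0)}-\log\frac{q_i}{1-q_i}\Big),\tag{3}$$

where $N(i)$ is the set of neighbors and the $j$th summand has modulus at most $|W_{ij}|$. For a single edge the Hessian is the inverse covariance matrix of $b_{ij}$. In general its nonzero entries are therefore

$$\partial_i^2G^B=\frac1{v_i}\Big(1+\sum_{j\in N(i)}\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\Big),\qquad \partial_i\partial_jG^B=-\frac{t_{ij}}{1-\rho_{ij}^2}\quad (j\in N(i)).\tag{4}$$

The inverse of this Hessian is the linear response estimate of the covariance matrix.

Fix $\Delta\ge3$, $w>0$ and $0<q_0\le\frac12$. A **$(w,q_0)$-instance** is a machine with degrees at most $\Delta$ and $|W_{ij}|\le w$, together with $q\in(0,1)^V$ such that $\min(q_i,1-q_i)\le q_0$ for all $i$. Constants $C,c>0$ depend only on $\Delta,w,q_0$ and may change from line to line.

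## 3 The Homogeneous Machine

The function $w_c$ is strictly increasing in $a$, because $x\coth x$ is increasing, and it tends to infinity as $q\to0$. It arises from the following classical example.

Take a $\Delta$-regular graph with all weights $w$ and all biases $-\Delta w/2$, so that $E$ is invariant under $h\to1-h$. Put $f(q)=G^B(q\mathbf 1)/n$. For $q<\frac12$, the entries $00,01,10,11$ of the edge table are proportional to $e^{y},e^{-w/2},e^{-w/2},e^{-y}$ for some $y$. The marginal constraint and eqn. 3 read

$$e^{-w/2}=\frac{\sinh(y-a)}{\sinh a},\qquad f'(q)=2(\Delta-1)a-\Delta y .$$

Hence $f'(q)$ has the sign of $w-w_c(q)$.

We also need Ruozzi's theorem [18]: if all weights are nonnegative, then $-\log Z\le\min G^B$. Choosing biases for which the exact means are $q$ gives

$$G(q)\le G^B(q)\qquad\text{when all }W_{ij}\ge0 .\tag{5}$$

**Theorem 1** *Let $w>w_c(q_0)$, and define $q^*<q_0$ by $w_c(q^*)=w$. On every $\Delta$-regular graph, the machine above has the Bethe stationary point $q^*\mathbf 1$, while its exact marginals are $\frac12$. Moreover, $G^B(q_0\mathbf 1)-G(q_0\mathbf 1)\ge cn$.*

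**Proof of Theorem 1**

The first claim follows from $f'(q^*)=0$ and symmetry. Convexity, symmetry and eqn. 5 give $G(q_0\mathbf 1)\le G(q^*\mathbf 1)\le nf(q^*)$. Finally, $f$ is strictly increasing on $[q^*,\frac12]$. □

If $q_0<\frac12$ and $w=w_c(q_0)$, then $f$ has strict minima at $q_0$ and $1-q_0$. Lower $w$ slightly and adjust the bias to keep $q_0$ stationary. A local minimum near $1-q_0$ survives. Thus the region $w<w_c(q_0)$ contains machines with several fixed points, and an argument based on uniqueness cannot cover it.

## 4 The Loop Series

Throughout sections 4 to 6 we fix a $(w,q_0)$-instance with $w<w_c(q_0)$. Relabeling $h_i\to1-h_i$ preserves the moduli of the weights, so we may assume $q_i\le q_0$ for all $i$. Then all central moments are nonnegative, a fact used for attractive machines in [21]:

$$\langle x_i^d\rangle_P=v_i\big((1-q_i)^{d-1}-(-q_i)^{d-1}\big)\in[0,v_i]\qquad(d\ge1).\tag{6}$$

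The function $\log(1+t_{ij}x_ix_j)-W_{ij}h_ih_j$ is affine in $h$. Its average is thus the same under $b_{ij}$ and under any $Q$ with means $q$. For such $Q$ it follows that

$$\langle E\rangle_Q-S(Q)-G^B(q)=\mathrm{KL}(Q\|P)-\sum_{(ij)}\langle\log(1+t_{ij}x_ix_j)\rangle_Q .\tag{7}$$

For $U\subseteq V$ define

$$Y_U(t,u)=\Big\langle\prod_{i\in U}(1+u_ix_i)\prod_{(ij)\subseteq U}(1+t_{ij}x_ix_j)\Big\rangle_P=\sum_F\ \prod_{(ij)\in F}t_{ij}\prod_{i\in V(F)}\mu_i(\deg_Fi).\tag{8}$$

Here $F$ runs over edge sets inside $U$, $V(F)$ is the set of their endpoints, and $\mu_i(d)=\langle x_i^d(1+u_ix_i)\rangle_P$. At $u=0$ every $F$ with a leaf drops out, leaving the loop series of Chertkov and Chernyak [5].

If $q$ is stationary for $G^B$, eqn. 3 shows that the Boltzmann distribution is proportional to $P\prod(1+t_{ij}x_ix_j)$. Eqn. 7 identifies the constant:

$$\log Z+G^B(q)=\log Y_V(t,0).\tag{9}$$

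### 4.1 An Attractive Comparison Machine

Fix $w^+$ with $w<w^+<w_c(q_0)$, and define $\alpha$ and $\delta>0$ by

$$\alpha=e^{w^+}-1,\qquad e^{3\delta}=\frac{\coth(w/2)}{\coth(w^+/2)}.$$

Let $b^+,t^+,\rho^+$ refer to the same graph and marginals with every weight equal to $w^+$. Conditioning on one neighbor changes a probability by at most a factor $e^{w^+}$, so each factor $1+t^+_{ij}x_ix_j$ lies in $[e^{-w^+},e^{w^+}]$.

We use the biased two-point hypercontractive inequality of Latała and Oleszkiewicz ([14], see also [13, Theorem 10.18]). Put $p=\Delta/(\Delta-1)$ and $a_i=\frac12\log\frac{1-q_i}{q_i}$. Then every real function $\phi(h_i)$ satisfies

$$\langle\phi\rangle_P^2+r_i\,\mathrm{Var}_P(\phi)\le\langle|\phi|^p\rangle_P^{2/p},\qquad r_i=\frac{\sinh(2a_i/\Delta)}{\sinh(2a_i-2a_i/\Delta)}\le\frac1{\Delta-1},\tag{10}$$

with $r_i=1/(\Delta-1)$ when $a_i=0$.

**Lemma 1** *On every edge, $e^{3\delta}|t_{ij}|\le t^+_{ij}\le\alpha$ and $\rho^+_{ij}\le1/(\Delta-1)$. Moreover, every table $Q_{ij}$ satisfies*

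$$\mathrm{KL}(Q_{ij}\|b^+_{ij})\ge\Big(1-\frac1\Delta\Big)\big(\mathrm{KL}(Q_i\|P_i)+\mathrm{KL}(Q_j\|P_j)\big).\tag{11}$$

**Proof of Lemma 1**

The covariance of a table equals its determinant, so

$$t_{ij}v_iv_j=(e^{W_{ij}}-1)\,b_{ij}(1,0)\,b_{ij}(0,1).$$

For a positive weight the last two factors have product at most $v_iv_j$, whence $t^+_{ij}\le\alpha$. In general they equal $\sqrt{v_iv_j}\,(e^{\pm(a_i-a_j)}-\rho_{ij})$, and $v_i=1/(4\cosh^2a_i)$. For $W_{ij}\neq0$ we obtain

$$\begin{aligned}\tfrac12(\rho_{ij}+\rho_{ij}^{-1})&=\cosh(a_i-a_j)+\frac{2\cosh a_i\cosh a_j}{e^{W_{ij}}-1}\\&=\coth(W_{ij}/2)\cosh a_i\cosh a_j-\sinh a_i\sinh a_j.\end{aligned}\tag{12}$$

Write $|\rho_{ij}|=e^{-\lambda}$ and $\rho^+_{ij}=e^{-\lambda^+}$. Since $a_i,a_j\ge0$, the second line gives $\cosh\lambda\ge e^{3\delta}\cosh\lambda^+$ for either sign of $W_{ij}$. Hence $\lambda\ge\lambda^++3\delta$, which is the first claim. The case $W_{ij}=0$ is trivial.

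Put $s_i=\operatorname{arsinh}(\cosh a_i/\sqrt\alpha)$, which is a 1-Lipschitz function of $a_i$. By the first line of eqn. 12,

$$\cosh\lambda^+\ge\cosh(s_i-s_j)+2\sinh s_i\sinh s_j=\cosh(s_i+s_j).$$

The addition formulas, applied to eqns. 1 and 10, give

$$\frac{(1-r_i)^2}{4r_i}=\frac{\cosh^2a_i}{e^{w_c(q_i)}-1}\le\sinh^2s_i,$$

where we used $w_c(q_i)\ge w^+$. So $e^{-2s_i}\le r_i$, and $\rho^+_{ij}\le\sqrt{r_ir_j}\le1/(\Delta-1)$.

For nonnegative $\phi(h_i)$ and $\psi(h_j)$, Cauchy-Schwarz and eqn. 10 now yield

$$\langle\phi\psi\rangle_{b^+}\le\langle\phi\rangle_P\langle\psi\rangle_P+\sqrt{r_i\mathrm{Var}_P(\phi)\,r_j\mathrm{Var}_P(\psi)}\le\langle\phi^p\rangle_P^{1/p}\langle\psi^p\rangle_P^{1/p}.$$

We pass to entropy by the usual duality [3]. Take $\phi=(Q_i/P_i)^{1/p}$ and $\psi=(Q_j/P_j)^{1/p}$, which makes the right side equal to 1. Then

$$\mathrm{KL}(Q_{ij}\|b^+_{ij})\ge\langle\log\phi\psi\rangle_Q-\log\langle\phi\psi\rangle_{b^+}\ge\langle\log\phi\psi\rangle_Q,$$

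which is eqn. 11. □

## 5 Bounding the Loop Series

### 5.1 The Whole Series

The comparison machine can have fields of both signs, so the argument of [6] does not apply to it. We instead condition on one node at a time and telescope, in the manner of the pinning lemma [11].

**Lemma 2** *For every $\varepsilon>0$ there is $g_0=g_0(\varepsilon,\Delta,w,q_0)$ such that, if $g\ge g_0$, then $Y_U(t^+,0)\le e^{\varepsilon|U|}$ for all $U\subseteq V$.*

**Proof of Lemma 2**

Let $0<\eta<\frac12$. Averaging first over $x_i$ shows that $Y_U\le(1+Cv_i)Y_{U\setminus i}$. At a cost $e^{C\eta|U|}$ we may therefore assume $q_i\ge\eta$ on $U$.

Let $P^+\propto P\prod(1+t^+_{ij}x_ix_j)$ on $U$, and let $X=\sum_{i\in U}h_i$. Consider $Q\propto P^+e^{yX}$ for $0\le y\le\eta$. We have $\mathrm{KL}(Q\|P^+)\le\eta|U|$. Since $\mathrm{Var}_Q(X)$ is the $y$-derivative of $\langle X\rangle_Q\in[0,|U|]$, we can choose $y$ with $\mathrm{Var}_Q(X)\le|U|/\eta$.

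Define the error of the Bethe entropy,

$$\Gamma(Q)=S(Q)-\sum_iS(Q_i)+\sum_{(ij)}I(Q_{ij}),$$

and put $K_i=\mathrm{KL}(Q_i\|P_i)$. Expanding $\mathrm{KL}(Q\|P^+)$ gives the identity

$$\log Y_U=\mathrm{KL}(Q\|P^+)+\Gamma(Q)+\sum_{(ij)}\big(K_i+K_j-\mathrm{KL}(Q_{ij}\|b^+_{ij})\big)-\sum_iK_i .$$

By eqn. 11 and the degree bound, the last two sums together are nonpositive. So

$$\log Y_U\le\eta|U|+\Gamma(Q).\tag{13}$$

Let $Q'$ be $Q$ conditioned on the states of some nodes. Under $Q'$ all covariances are nonnegative, by the FKG inequality [8]. Every free node has variance at least $c\eta$, because the edge factors are bounded above and below. Pick a free node $k$ and put

$$I_i=I_{Q'}(h_k;h_i),\qquad d_i=\frac{\mathrm{Cov}_{Q'}(h_i,h_k)}{\sqrt{\mathrm{Var}_{Q'}(h_k)}}\ge0,\qquad d=\sum_id_i .$$

The mutual information of two bits is at most their squared correlation, so $I_i\le d_i^2/(c\eta)$. Also $I(h_k;h_i,h_j)\ge\max(I_i,I_j)$. Hence

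$$\begin{aligned}\Gamma(Q')-\langle\Gamma(Q'(\cdot|h_k))\rangle&=I_k-\sum_iI_i+\sum_{(ij)}\big(I_i+I_j-I(h_k;h_i,h_j)\big)\\&\le\int_0^{I_k}\big(1-|U_s|+e(U_s)\big)\,ds,\end{aligned}$$

where $U_s=\{i:I_i>s\}$ and $e(U_s)$ is the number of edges inside $U_s$.

Let $T=\{i:d_i>2d/g\}$, so that $|T|\le g/2$. If $|U_s|<g$, then $U_s$ spans a nonempty forest and the integrand is nonpositive. Otherwise the integrand is at most $\Delta|U_s|/2\le\Delta|U_s\setminus T|$. The integral is therefore at most

$$\Delta\sum_{i\notin T}I_i\le\frac{C\,d^2}{\eta g}.$$

Now $d^2$ is the variance of $\langle X\,|\,h_k\rangle_{Q'}$. Condition on all nodes in turn. The expectations of these variances add up to $\mathrm{Var}_Q(X)$, and $\Gamma$ vanishes on point masses. Thus $\Gamma(Q)\le C|U|/(\eta^2g)$. Insert this in eqn. 13, choose $\eta$ small, and then choose $g_0$ large. □

### 5.2 The Terms Through One Node

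Lemma 2 gives only averaged information. To localize it, we show that a connected term lies near a skeleton that is cheap to specify. For $0<\tau\le1$, let $\omega(F)\ge0$ be the term of $F$ in eqn. 8 at $t=t^+$ and $u=\tau\mathbf 1$. It is nondecreasing in $\tau$.

**Lemma 3** *For every $\varepsilon>0$ there are $\tau,g_0,C_\varepsilon>0$, depending only on $\varepsilon,\Delta,w,q_0$, such that if $g\ge g_0$, then for every node $o$ and every $k\ge1$,*

$$\sum_{F\text{ connected},\ o\in V(F),\ |F|=k}\omega(F)\le C_\varepsilon e^{\varepsilon k}.$$

**Proof of Lemma 3**

Let $s$ be a large integer, $\ell=2^s$ and $\tau\le1/\ell$. In this proof $C$ does not depend on $s$ or $\tau$. By eqn. 6, $\mu_i(1)\le\tau$, and $\mu_i(d)\le(1+\tau)v_i\le1$ for $d\ge2$.

There are at most $\Delta^{2k}$ sets $F$ in the sum, since each is traced by a walk of length $2k$ from $o$. Those with more than $k/\ell$ leaves contribute at most $(\Delta^2\alpha\tau^{1/\ell})^k$, which is at most 1 for small $\tau$. Consider the remaining $F$.

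*The skeleton.* Mark $o$ and all nodes whose degree in $F$ differs from 2. These nodes cut $F$ into paths, possibly closed. Mark also every $\ell$th node along each path. The marked nodes now cut $F$ into segments of length at most $\ell$.

Let $F^\circ$ be the graph whose vertices are the marked nodes and whose edges are the segments. It has at most $k+1$ vertices, of which at most $2k/\ell+1$ have degree below 3. Put $r=(2s+1)\ell$ and assume $g>r$. Then $F^\circ$ has girth greater than $2s+1$.

Start with $T=\{o\}$. While some vertex is at $F^\circ$-distance exactly $2s+1$ from $T$, add it to $T$ and record a shortest path joining it to the previous $T$. At the end every vertex is within distance $2s$ of $T$.

The balls of radius $s$ around the points of $T$ are disjoint. Each contains a vertex of degree below 3 or at least $\ell$ vertices. So $|T|\le3k/\ell+2$.

Take a spanning tree of the union of $o$ and the recorded paths. Let $A$ be its vertex set, and let $K\subseteq F$ be the union of its segments. Then

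$$|A|\le m:=(2s+1)(3k/\ell+2),$$

and every node of $F$ is within distance $r$ of $A$ in the original graph.

Bound the node factors at $A$ by 1. The interior nodes of the segments of $K$ do not meet $F\setminus K$. What remains of $\omega(F)$ is thus a product of two weights, one for $K$ and one for $F\setminus K$, both without node factors at $A$.

*The sum outside the skeleton.* Fix $(A,K)$, and let $U$ be the set of nodes outside $A$ within distance $r$ of it. Then $|U|\le\Delta^{r+1}(k+1)$. Since all terms are nonnegative, we may let $F\setminus K$ range over all edge sets inside $U\cup A$.

This sum is the average defining $Y_U(t^+,\tau\mathbf 1)$ with extra factors inserted. There is a factor $1+t^+_{ij}x_i$ for each edge from $i\in U$ to $j\in A$, and a factor $1+t^+_{ij}$ for each edge inside $A$. The original integrand is positive, so the sum is at most

$$(1+\alpha)^{\Delta|A|}(1+\tau)^{|U|}\,Y_U(t^+,0).$$

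*The sum over skeletons.* Recall that $t^+_{ij}\sqrt{v_iv_j}\le1/(\Delta-1)$. A segment of length $j$ with $2\le j\le\ell$ therefore has weight at most $\alpha^2(1+\tau)^\ell(\Delta-1)^{-(j-2)}$. A segment of length 1 has weight at most $\alpha$. At most $\Delta(\Delta-1)^{j-1}$ segments of length $j$ start at a given node, so all segments from that node have total weight at most $C\ell$.

There are at most $4^j$ rooted tree shapes with $j$ vertices. Summing from the leaves toward $o$, all skeletons have total weight at most $(C\ell)^m$.

By Lemma 2 with accuracy $\varepsilon'$, the remaining $F$ contribute at most

$$(C\ell)^m\exp\big((\tau+\varepsilon')\Delta^{r+1}(k+1)\big).$$

Choose $s$ so that $3(2s+1)\log(C\ell)/\ell\le\varepsilon/2$. Then choose $\tau,\varepsilon'$ so small that also $(\tau+\varepsilon')\Delta^{r+1}\le\varepsilon/2$, and finally choose $g_0$. □

## 6 Below the Threshold

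We can now replace the convergence hypothesis in [26, Corollary 1] by an explicit condition. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Theorem 2** *Let $w<w_c(q_0)$. There are $g_0,C,c>0$, depending only on $\Delta,w,q_0$, such that the following hold for every $(w,q_0)$-instance of girth $g\ge g_0$.*

*(a) We have $|G(q)-G^B(q)|\le Cne^{-cg}$. For $0<\varepsilon<1$, the value $G(q)$ can be computed within $\varepsilon$ using $\mathrm{poly}(n/\varepsilon)$ arithmetic operations and evaluations of elementary functions.*

*(b) If $q$ is a stationary point of $G^B$, then the exact partition function, means and covariance matrix $\Sigma$ satisfy*

$$|\log Z+G^B(q)|\le Cne^{-cg},\qquad|\langle h_i\rangle-q_i|\le Cv_ie^{-cg}\ \text{ for all }i,$$

$$\|\nabla^2G^B(q)\,\Sigma-\mathrm{Id}\|_\infty\le Ce^{-cg}.$$

**Proof of Theorem 2**

*Absence of zeros.* Put $\beta=1-e^{-\delta}$. We first arrange that, for every node $i$,

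$$\sum_{F\text{ connected},\ i\in V(F)}e^{-\delta|F|}\omega(F)\le\beta.\tag{14}$$

By Lemma 3 with $\varepsilon=\delta/2$, the terms with $|F|\ge k_0$ contribute at most $\beta/2$, for some constant $k_0$. If $g\ge k_0$, each remaining term has a leaf and so carries a factor $\tau$. Decreasing $\tau$ gives eqn. 14. From now on $\tau$ is a fixed constant.

Let $z$ and $u$ be complex, with $|z|\le e^\delta$ and $\|u\|_\infty\le\tau$, and write $Y_U=Y_U(zt,u)$. By eqn. 6 and Lemma 1, the term of $F$ has modulus at most $e^{-2\delta|F|}\omega(F)$. Following Gruber and Kunz [9], we show by induction on $|U|$ that

$$Y_U\ne0,\qquad|Y_U/Y_{U\setminus i}-1|\le\beta\quad(i\in U).\tag{15}$$

The difference $Y_U-Y_{U\setminus i}$ is the sum, over connected $F$ inside $U$ through $i$, of the term of $F$ times $Y_{U\setminus V(F)}$. Since $|V(F)|-1\le|F|$, induction gives $|Y_{U\setminus V(F)}/Y_{U\setminus i}|\le e^{\delta|F|}$. Eqn. 14 completes the step. In particular, $\log Y_V$ is analytic with $|\log Y_V|\le\delta n$.

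*Bounded means.* Let $\langle\cdot\rangle_U$ be the normalized complex average associated with $Y_U$, and put $m_i(z,u)=\langle x_i\rangle_V/v_i$. We claim that $|m_i|\le C$.

For a set $A\subseteq U$ of at most $\Delta$ nodes, put $x_A=\prod_{j\in A}x_j$. The function

$$x_j(1+u_jx_j)=u_jv_j+\big(1+u_j(1-2q_j)\big)x_j$$

is a combination of $1+\tau x_j$ and $1-\tau x_j$ with bounded coefficients. So $Y_U\langle x_A\rangle_U$ is a bounded combination of values of $Y_U$ with $u_j=\pm\tau$ on $A$. By eqn. 15, these values and $Y_U$ itself are within a bounded factor of $Y_{U\setminus A}$. Hence $|\langle x_A\rangle_U|\le C$.

Expanding the edges at $i$ gives

$$\langle x_i\rangle_V=\frac{Y_{V\setminus i}}{Y_V}\sum_{A\subseteq N(i)}\big\langle x_i^{|A|+1}(1+u_ix_i)\big\rangle_P\ \langle x_A\rangle_{V\setminus i}\prod_{j\in A}zt_{ij}.$$

Each $P$-average here has modulus at most $2v_i$, which proves the claim. By Cauchy's estimate, the Jacobian $J(z)=\partial m/\partial u$ at $u=0$ satisfies $\|J(z)\|_\infty\le C$.

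*Low orders in $z$.* Set $u=0$. An edge set with fewer than $g$ edges is a forest, and a nonempty forest has at least two leaves. Therefore

$$\log Y_V=O(z^g),\qquad m_i(z,0)=O(z^g).$$

Similarly, the only forests contributing to $\langle x_ix_k\rangle_V$ are paths from $i$ to $k$. So

$$J_{ik}(z)=\frac{\langle x_ix_k\rangle_V-\langle x_i\rangle_V\langle x_k\rangle_V}{v_i}=\sqrt{v_k/v_i}\;R_{ik}+O(z^g),$$

where $R_{ik}$ is the formal sum of $\prod z\rho_e$ over non-backtracking walks from $i$ to $k$.

We recall how to invert $R$ (see [23]). Let $R^j_{ik}$ be the part whose first step goes to $j$. Then $R^j_{ik}=z\rho_{ij}(R_{jk}-R^i_{jk})$. Solving this together with the same equation for the reversed edge, and summing over $j$, gives

$$R_{ik}=\mathbf 1_{i=k}+\sum_{j\in N(i)}\frac{z\rho_{ij}R_{jk}-z^2\rho_{ij}^2R_{ik}}{1-z^2\rho_{ij}^2}.$$

Thus $L(z)J(z)-\mathrm{Id}=O(z^g)$, where the nonzero entries of $L$ are

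$$L_{ii}=1+\sum_{j\in N(i)}\frac{z^2\rho_{ij}^2}{1-z^2\rho_{ij}^2},\qquad L_{ij}=-\frac{zt_{ij}v_j}{1-z^2\rho_{ij}^2}\quad(j\in N(i)).$$

Since $|z\rho_{ij}|\le\frac12$, we have $\|L\|_\infty\le C$. The Schwarz lemma now gives

$$\tfrac1n|\log Y_V(zt,0)|+\|m(z,0)\|_\infty+\|L(z)J(z)-\mathrm{Id}\|_\infty\le C\big(|z|e^{-\delta}\big)^g.\tag{16}$$

Part (b) follows at $z=1$, by eqns. 4 and 9.

*The Legendre transform.* Let $|z|\le e^{\delta/2}$ and $\Phi(u)=u-L(z)\,m(z,u)$. By eqn. 16, both $\Phi(0)$ and $D\Phi(0)$ have norm at most $Ce^{-\delta g/2}$. Cauchy's estimate gives

$$\|D\Phi(u)-D\Phi(0)\|_\infty\le C\|u\|_\infty\qquad\text{for }\|u\|_\infty\le\tau/2 .$$

For large $g_0$, therefore, $\Phi$ maps a ball of constant radius into itself and contracts it by a factor $\frac12$.

Its fixed point $u(z)$ is the uniform limit of the iterates from 0. It is analytic in $z$ and real for real $z$. It satisfies $\|u(z)\|_\infty\le2\|\Phi(0)\|_\infty$, so $u(z)=O(z^g)$. Since $L$ is invertible by eqn. 16, we have $m(z,u(z))=0$.

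Define

$$\Lambda(z)=\sum_i\langle\log(1+u_i(z)x_i)\rangle_P-\log Y_V(zt,u(z)).$$

At $z=1$ the integrand of $Y_V$ defines a probability distribution $Q^*$ with means $q$. The right side of eqn. 7 equals $\mathrm{KL}(Q\|Q^*)+\Lambda(1)$, and so

$$G(q)-G^B(q)=\Lambda(1).$$

On $|z|\le e^{\delta/2}$ we have $|\Lambda|\le Cn$, and $\Lambda(z)=O(z^g)$. The Schwarz lemma gives the bound in (a).

*The algorithm.* The $k$th Taylor coefficient of $\Lambda$ has modulus at most $Cne^{-\delta k/2}$. It suffices to compute the coefficients up to order $k=O(\log(2n/\varepsilon))$, which we do by the enumeration method of [15].

Since $m=u$ at $t=0$, the equations $m=0$ define $\Lambda$ as a formal power series in $t$ on any graph. This series is additive over connected components, so its monomials have connected supports. Let $\Lambda_F$ be the series with $t$ set to zero outside $F$. The monomials with support exactly $F$ sum to

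$$\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Lambda_{F'} .$$

There are $ne^{O(k)}$ connected sets $F$ with at most $k$ edges. Each $\Lambda_{F'}(z)$ is found to order $k$ in $e^{O(k)}$ operations, by summing over at most $2^{k+1}$ states and iterating $u\leftarrow u-m(z,u)$ on truncated series. Every iteration gains one order. □

The series $\Lambda$ consists of the diagrams of Plefka's expansion with three or more nodes, re-expanded in the variables $t_{ij}$. We do not claim that the original expansion in the weights converges in this whole region.

## 7 Above the Threshold

The free energy error in Theorem 1 comes from a mixture of two phases, so one might hope that a better algorithm could remove it in general. We show that it cannot. As in [4] and [20], coexisting phases will encode a combinatorial problem. Here the prescribed marginals make one phase rare, and the task is to place the rare phases without conflicts.

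**Theorem 3** *Let $w>w_c(q_0)$. There is $\varepsilon>0$ such that, unless NP = RP, no randomized polynomial time algorithm approximates $G(q)$ within $\varepsilon n$, with probability at least $\frac23$, on all $(w,q_0)$-instances with rational data and girth at least $\frac14\log_\Delta n$.*

**Proof of Theorem 3**

Let $q^*$ be as in Theorem 1. Fix $q\in(q^*,q_0)$ and an integer $K\ge4$ with $q+1/K<q_0$.

*A hard problem.* There is a constant $\gamma_0>0$ for which it is NP-hard, on graphs of some bounded degree, to distinguish 3-colorable graphs from those in which every 3-coloring leaves at least $\gamma_0$ monochromatic edges per vertex [17],[7].

Given such a graph $F$, join each vertex $i$ to a new clique $C_i$ of size $K-3$. For each edge $(ij)$ add a triangle joined completely to $C_i$ and $C_j$. Call the result $F'$. A 3-coloring of $F$ extends to a $K$-coloring of $F'$.

Conversely, suppose that $F'$ has a $K$-coloring after $k$ vertices are deleted. Discard each $i$ for which $i$, $C_i$ or an incident triangle lost a vertex. At most $2k$ vertices are discarded. Adjacent survivors have cliques with the same set of colors, so each component of survivors uses at most three colors. This gives a 3-coloring of $F$ with $O(k)$ monochromatic edges.

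Let $H$ be the Cartesian product of $F'$ with the complete graph on $K$ vertices. Its independent sets are the partial $K$-colorings of $F'$. The cyclic shifts of a full coloring partition $H$ into $K$ independent sets. Write $m$ for the number of vertices of $H$ and $\mathrm{ind}(H)$ for its independence number. For some constants $D\ge2$ and $\gamma>0$, it is therefore NP-hard to distinguish, at degree at most $D$,

- **Yes:** $H$ is $K$-colorable;
- **No:** $\mathrm{ind}(H)\le(1/K-\gamma)m$.

*The gadget.* Let $\ell$ be a large multiple of $D$. On $\mathbb Z_\ell\times\{0,1\}$, join $(k,0)$ to $(k+j,1)$ for $0\le j<\Delta$, with weight $w$. For the $D$ multiples $k$ of $\ell/D$, delete the edge with $j=0$ and call $(k,0)$ a terminal. The resulting graph $B$ is connected, and a group of rotations permutes its terminals transitively.

By section 3, $f(q)>f(q^*)=f(1-q^*)$. Deleting $D$ edges changes $G^B$ by at most $Dw$. For large $\ell$, the function $G^B$ of $B$ thus lies strictly above its convex envelope at $q\mathbf 1$.

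Choose rotation invariant biases for which $q\mathbf 1$ minimizes this envelope, by averaging a subgradient over the rotations. Let $f_0$ be the minimum of $G^B$ on the closed cube, and let $M$ be the compact set of minimizers. Then $q\mathbf 1$ is in the convex hull of $M$ but not in $M$. By eqn. 3, $M$ lies in the open cube.

By eqn. 4, $G^B$ is submodular (see [25]), so $M$ is closed under coordinatewise minima. Suppose that $b\le b'$ in $M$ agree at node $i$. The derivative $\partial_iG^B$ vanishes at both and is strictly decreasing in each neighboring coordinate. So they agree at all neighbors of $i$, and by connectedness $b=b'$.

Applying this to the minimum of two points shows that $M$ is totally ordered, and that distinct points of $M$ differ at every node. A rotation preserves $M$ and the sum of the coordinates, so it fixes every point of $M$.

Let $q^-\ne q^+$ be the least and greatest points of $M$, with terminal values $y^-<y^+$. Since $q^-\le q\mathbf 1$, all coordinates of

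$$\bar q=(1-1/K)\,q^-+q^+/K$$

are below $q_0$. For a terminal $i$ put $\zeta_i=(h_i-y^-)/(y^+-y^-)$. At any point of $M$, all the $\zeta_i$ have the same mean, which lies in $[0,1]$.

*The instance.* Take one copy of $B$ for each vertex of $H$. For each edge of $H$, link two unused terminals $i,j$ of the corresponding copies with energy $\eta\,\zeta_i\zeta_j$, where $\eta>0$ is a small constant. For one terminal $i$ of each copy, add the energy $-\eta(\zeta_i-1/K)$, which has mean zero at $\bar q$. Call this machine $\mathcal B$, and let $N=2\ell m$ be its number of nodes.

Now form a random $N$-fold cover of $\mathcal B$. Each node is replaced by $N$ nodes and each edge by an independent uniform matching, with the same energy terms. The cover has $n=N^2$ nodes. Prescribe the marginals $\bar q$ above every copy of $B$. For small $\eta$ this is a $(w,q_0)$-instance.

*The Yes case.* Choose one of the $K$ color classes uniformly. Above each copy of $B$, independently, use the distribution attaining that part's own Gibbs free energy, at $q^+$ if the copy is in the class and at $q^-$ otherwise. By eqn. 5, each part has free energy at most $Nf_0$.

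Given the class, every link has mean energy zero, because its endpoints are independent and one of them has $\langle\zeta_i\rangle=0$. The mixture over classes has means $\bar q$, and entropy is concave. Therefore

$$G\le Nmf_0.\tag{17}$$

*The No case.* We first bound the Bethe free energy of $\mathcal B$ at arbitrary marginals. By Pinsker's inequality, the mutual information of two bits is at least 8 times their squared covariance. Each link therefore contributes at least $\eta\langle\zeta_i\rangle\langle\zeta_j\rangle-C\eta^2$.

In the terms proportional to $\eta$, replace the marginals $b$ of each copy by a nearest point of $M$. This costs at most $C\eta\,\mathrm{dist}(b,M)$ for that copy. By compactness, the Bethe free energy of a single copy satisfies

$$\min_b\big(G^B(b)-C\eta\,\mathrm{dist}(b,M)\big)=f_0-o(\eta)\qquad(\eta\to0).$$

After the replacement, all terminals of copy $k$ have a common mean $\langle\zeta_i\rangle=\bar\zeta_k\in[0,1]$. We have

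$$\sum_k\bar\zeta_k-\sum_{(kl)\in H}\bar\zeta_k\bar\zeta_l\le\mathrm{ind}(H).$$

Indeed, the left side is multi-affine and so is maximized at the indicator of a set. Deleting one vertex per edge makes that set independent. Fixing $\eta$ small enough, independently of $H$, we obtain

$$\min G^B_{\mathcal B}\ge mf_0+\eta\gamma m/2 .$$

Next we use the first moment count for covers [22]. Consider configurations whose empirical node and edge tables above $\mathcal B$ are $b_i$ and $b_{ij}$. Their expected number is

$$\prod_i\binom{N}{Nb_i}^{1-\deg i}\prod_{(ij)}\binom{N}{Nb_{ij}},$$

a product of multinomial coefficients. Up to a factor $e^{O(N\log N)}$, this is the exponential of $N$ times the Bethe entropy. There are $e^{O(N\log N)}$ choices of tables. So the partition function of the cover has expectation at most $\exp(-N\min G^B_{\mathcal B}+O(N\log N))$.

Since $G\ge-\log Z$, Markov's inequality gives, with probability $1-o(1)$,

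$$G\ge Nmf_0+\eta\gamma Nm/2-o(n).\tag{18}$$

*Girth and rounding.* A loop of length $j\le N/2$ in the cover projects to one of at most $N\Delta^j$ closed walks in $\mathcal B$. From each of $N$ starting points, such a walk lifts to a loop with probability at most $1/(N-j)$. The expected number of loops shorter than $\frac14\log_\Delta n$ is therefore $O(N^{3/2})=o(n)$. Delete an edge from each. With probability $1-o(1)$, this changes $G$ by $o(n)$.

The biases and additive constants contribute a known term to $G$. The weights and marginals take finitely many values, independent of $H$. The ratio $G/n$ is continuous in these values, uniformly in the graph; for the marginals this follows by flipping each node independently with a small probability. We may thus round them to admissible rationals at an arbitrarily small cost per node.

Since $n=2\ell Nm$, eqns. 17 and 18 leave a gap of a constant times $n$. An algorithm as in the theorem would give NP ⊆ BPP, and hence NP = RP. □

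## 8 Discussion

We have determined how far polarized marginals extend the Bethe approximation on graphs of bounded degree and large girth. Below $w_c(q_0)$, the error estimate of Welling and Teh holds with an exponential rate, and their linear response formula is accurate. Above it, no polynomial time method approximates the Gibbs free energy per node to arbitrary accuracy in the worst case, unless NP = RP. This applies equally to higher Plefka orders, larger Kikuchi clusters and convexified free energies, whenever they can be evaluated in polynomial time.

Confident beliefs are often taken as a sign that evidence has been counted repeatedly around loops. Theorem 2 limits this effect at large girth. A fixed point whose beliefs are all more confident, by a fixed margin, than the broken symmetry solution of the homogeneous machine must be close to the exact marginals.

Three questions remain. Our constant $g_0$ is very large, and practical use of the certificate would need a much better one. We have not settled the complexity at $w=w_c(q_0)$, although section 3 shows that the accuracy of the beliefs already fails there when $q_0<\frac12$. Finally, we do not know whether $G$ can be approximated in polynomial time throughout $w<w_c(q_0)$ when short loops are allowed.
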